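# On the limits of heterogeneous exploration in a game theoretic reinforcement learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhu, Chen and Liu analyzed a payoff-based algorithm in which every player repeats the better of its last two actions and occasionally explores. Their guarantee lets the exploration rates differ, but only by asymptotically constant factors. We determine how much the rates can differ if play is to converge in probability to the set of pure Nash equilibria. We consider noiseless finite games in which no player is ever indifferent between two of its own actions.

Let $N\ge3$ players explore at rates of order $t^{-p_i}$, with $0<p_1\le\dots\le p_N$. The algorithm converges in every such potential game if and only if $p_N\le1$ and $p_N<p_1+p_2$. If in addition $p_N<1$, the worst-case error has exact order $t^{-(p_1+p_2-p_N)}$. The algorithm converges in every such weakly acyclic game if and only if $p_1=\dots=p_N\le1$. Whenever the exponents are not all equal and sum to at most one, we construct a weakly acyclic game in which the probability of the unique pure Nash equilibrium tends to zero. With two players, any exponents in $(0,1]$ suffice in all weakly acyclic games of this kind. The criteria extend to general monotone vanishing rates, under an additional ordering assumption for weakly acyclic games with $N\ge3$.

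*Key words:* Distributed control; Learning in games; Heterogeneous exploration; Lower bounds

## 1 Introduction

Learning in games offers a way to steer a networked system without a central controller. The designer chooses utilities whose Nash equilibria are desirable, and the agents search for an equilibrium through repeated play. The standard settings are potential games (Monderer and Shapley, 1996) and the larger class of weakly acyclic games (Young, 1993). When an agent observes only its own utility values, it has to explore at random, and its exploration rate is the main design parameter.

Many guarantees for payoff-based learning prescribe one rate for all players. The rate is fixed in Marden et al. (2009), and it diminishes in Goto et al. (2011) and Zhu and Martínez (2013). Agreeing on a rate is itself a form of coordination, so it is natural to relax this requirement. The closest work is Hu et al. (2016). For their reinforcement learning (RL) algorithm they allow rates $\gamma_i\epsilon^c(t)+e_i(t)$, where $\epsilon^c$ is common, the deviations $e_i$ are asymptotically negligible, and the product of the rates is not summable. Rates of different orders are not covered, and no necessary condition is given.

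Other forms of heterogeneity have been studied. Bergin and Lipman (1996) show that state-dependent mutation rates can select any invariant distribution of the unperturbed process. Robles (1998) treats mutation rates that vanish over time. Alós-Ferrer and Netzer (2015) vary the revision process, and Jaleel et al. (2019) add stubborn or confused players. Shah and Marden (2026) show that a welfare-maximizing rule is fragile to a deviating player, although its guarantee survives a change in that player's experimentation exponent. Player-dependent step sizes appear in Leslie and Collins (2003) and Sayin and Cetiner (2022). To our knowledge, no earlier work characterizes the player-dependent exploration rates under which the RL algorithm, or its predecessors above, finds Nash equilibria.

*Contribution:* We give this characterization for the RL algorithm in noiseless games without ties. The rates are assumed to vanish and to be monotone up to constant factors.

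- For potential games with $N\ge3$, each player must explore more often than any two others explore together, in a sense made precise below. For power laws this is a strict triangle inequality among exponents in $(0,1]$. When the exponents are below one, its slack is the exact worst-case convergence exponent.
- For weakly acyclic games with $N\ge3$, we give an exact criterion when the rates are ordered and the slowest-to-fastest ratio is non-increasing. For power laws it forces equal exponents. An arbitrarily small mismatch can change the limiting probability of equilibrium from one to zero, even when the product of the rates is not summable.
- With two players, it is necessary and sufficient that neither rate is summable.

Thus the common order of exploration in Hu et al. (2016) cannot be relaxed by any power of $t$ over the class of games they consider, while potential games leave a precisely known amount of room.

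Two ingredients have precedents. Approximating a process by a chain that sees one rare event at a time is standard (Fudenberg and Imhof, 2006; Chasparis, 2017). Here we need an error bound in which only products of the rates of *different* players accumulate. That reaching equilibrium in a weakly acyclic game can depend on who is scheduled to move is the theme of Apt and Simon (2015). Our proofs are self-contained.

## 2 Problem formulation and learning algorithm

### 2.1 Game formulation

**Players and utilities.** Player $i\in\{1,\dots,N\}$, where $N\ge2$, has a finite action set $\mathcal A_i$ and a utility $u_i:\mathcal S\to\mathbb R$ on $\mathcal S\triangleq\prod_i\mathcal A_i$. We write $s=(a^i,s^{-i})$. Throughout the paper, every game has *no ties*:
$$u_i(a,s^{-i})\ne u_i(a',s^{-i})\quad\text{whenever }a\ne a'.$$
The set of pure Nash equilibria is $\mathcal N$.

**Classes of games.** An *improving move* changes one player's action and raises that player's utility. A *best-response path* is a sequence of improving moves, each to a best response.

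A game is *weakly acyclic* if some best-response path leads from each profile to $\mathcal N$. Its *depth* is the maximum, over profiles, of the length of a shortest such path. A game has the *finite best-response property* (FBRP) if all best-response paths are finite (Milchtaich, 1996). Potential games have the FBRP. They include *common-interest games*, in which all $u_i$ coincide.

**Informational constraint.** A player observes its own actions and exact utility values, and nothing else.

### 2.2 Problem statement

Let $s(t)$ be the profile played at iteration $t$, and define
$$R(t)\triangleq\Pr\{s(t)\notin\mathcal N\}.$$
The algorithm *learns* a game if $R(t)\to0$. We seek all exploration rates for which it learns every game in a given class.

### 2.3 Learning algorithm

The RL algorithm of Hu et al. (2016) is as follows. All random choices are independent.

1. At $t=0,1$, each player draws a uniform action.
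2. At $t\ge2$, player $i$ *explores* with probability $\tilde\epsilon_i(t)\in(0,1]$. It then draws $a^i(t)$ uniformly from $\mathcal A_i$.
3. Otherwise it plays $a^i(t-1)$ if $u_i(s(t-1))\ge u_i(s(t-2))$, and $a^i(t-2)$ if not.

## 3 Analysis

### 3.1 Notations and assumptions

The pairs $z(t)\triangleq(s(t-1),s(t))$ form a time-inhomogeneous Markov chain. A state $(s,s)$ is called *diagonal*.

**Assumption 1.** There are positive non-increasing sequences $\epsilon_i(t)\to0$ and a constant $\kappa\ge1$ such that $\epsilon_i(t)/\kappa\le\tilde\epsilon_i(t)\le\kappa\epsilon_i(t)$ for all $i$ and $t$.

**Assumption 2.** We have $\epsilon_1(t)\ge\dots\ge\epsilon_N(t)$, and $\lambda(t)\triangleq\epsilon_N(t)/\epsilon_1(t)$ is non-increasing.

We speak of *power-law rates* when Assumption 1 holds with $\epsilon_i(t)=t^{-p_i}$ and $0<p_1\le\dots\le p_N$. These rates satisfy Assumption 2.

For a sequence $b$, write $b(r,t]\triangleq\sum_{\tau=r+1}^tb(\tau)$.

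**Definition 1.** For positive sequences $b',b$ tending to zero, write $b'\prec b$ if $\sum_tb(t)=\infty$ and
$$\lim_{r\to\infty}\ \sup\{b'(r,t]:\ t\ge r,\ b(r,t]\le1\}=0 .$$

The bound $1$ may be replaced by any positive constant, because a late interval of bounded $b$-mass splits into boundedly many intervals of small $b$-mass. If $\sum b=\infty$ and $b'=o(b)$, then $b'\prec b$. Also,
$$t^{-p'}\prec t^{-p}\iff p\le1\text{ and }p<p'. \tag{1}$$

Our examples have three active players. Every other player has a single action, so the active players run the three-player algorithm.

**The matching game $\Gamma_{ijk}$.** Distinct players $i,j,k$ have actions in $\{0,1\}$. The common utility is
$$u=\begin{cases}3,&a^i=a^j=a^k,\\ 2,&a^i=a^j\ne a^k,\\ a^k,&a^i\ne a^j.\end{cases}$$
This game has no ties. Writing profiles as $a^ia^ja^k$, we have $\mathcal N=\{000,111\}$.

**The ladder game $\Gamma_L$, $L\ge2$.** Player $1$ chooses $a\in\{0,1\}$, player $2$ chooses $v\in\{0,\dots,L\}$, and player $N$ chooses $w\in\{0,\dots,L\}$. The utilities are
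$$u_1=\begin{cases}a,&(v,w)\in\{(0,0),(L,L)\},\\-a,&\text{otherwise,}\end{cases}$$
$$u_2=\begin{cases}v,&a=1,\ v\le w+1,\\-v,&\text{otherwise,}\end{cases}\qquad
u_N=\begin{cases}w,&a=1,\ w\le v,\\-w,&\text{otherwise.}\end{cases}$$
There are no ties. When $a=0$, the best responses are $v=0$ and $w=0$, after which player 1 prefers $a=1$. When $a=1$, they are $v=\min\{w+1,L\}$ and $w=v$, and alternating them leads to $(L,L)$. Hence $\Gamma_L$ is weakly acyclic, its depth is at most $2L+3$, and its unique pure Nash equilibrium is $s_*=(1,L,L)$.

### 3.2 Main analytical results

**Theorem 1.** *Let Assumption 1 hold. For $N\ge3$, the following are equivalent:*

*(P1) the RL algorithm learns every game with the FBRP;*

*(P2) it learns every common-interest game with at most two actions per player;*

*(P3) $\epsilon_i\epsilon_j\prec\epsilon_k$ for all distinct $i,j,k$.*

*For $N=2$, it learns every weakly acyclic game if and only if $\sum_t\epsilon_1(t)=\sum_t\epsilon_2(t)=\infty$.*

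Potential games lie between the classes in (P1) and (P2), so (P3) is also the exact criterion for them.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $N\ge3$.*

*(P1) If $\epsilon_1\epsilon_2\prec\epsilon_1\lambda^\ell$ for an integer $\ell\ge1$, the RL algorithm learns every weakly acyclic game of depth at most $\ell$.*

*(P2) If it learns $\Gamma_L$, then $\epsilon_1\epsilon_2\prec\epsilon_1\lambda^L$.*

*Hence it learns every weakly acyclic game if and only if $\epsilon_1\epsilon_2\prec\epsilon_1\lambda^L$ for all $L\ge2$.*

**Corollary 1.** *Consider power-law rates with $N\ge3$.*

*(P1) Every potential game is learned if and only if $p_N\le1$ and $p_N<p_1+p_2$.*

*(P2) If $p_N<\min\{1,p_1+p_2\}$, then $R(t)=O(t^{-(p_1+p_2-p_N)})$ in every game with the FBRP, and $R(t)=\Theta(t^{-(p_1+p_2-p_N)})$ in the matching game $\Gamma_{12N}$.*

*(P3) Every weakly acyclic game is learned if and only if $p_1=\dots=p_N\le1$.*

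The next theorem shows that the failure in (P3) can be complete.

**Theorem 3.** *Consider power-law rates with $N\ge3$, $p_1<p_N<1$ and $p_1+p_2<1$. If $L\ge p_N/(p_N-p_1)$, then in $\Gamma_L$*
$$\Pr\{s(t)=s_*\}=O\big(t^{-p_1}+t^{-(p_N-p_1)}\big).$$

The conditions on the exponents hold whenever they are not all equal and $\prod_i\epsilon_i(t)$ is not summable.

## 4 Discussion

### 4.1 Comparison with the earlier assumption

Assumption 2 of Hu et al. (2016) requires $\|e(t)\|_\infty^N/\prod_i\tilde\epsilon_i(t)\to0$. Since $\tilde\epsilon_i\le\gamma_i\epsilon^c+\|e\|_\infty$, it forces $\tilde\epsilon_i/\epsilon^c\to\gamma_i$. It is therefore contained in our case $\epsilon_1=\dots=\epsilon_N=\epsilon^c$. In that case Theorem 2 requires only $\sum_t\epsilon^c(t)=\infty$.

Some unbounded ratios are also admissible in all weakly acyclic games. An example is $\epsilon_i(t)=t^{-p}(\log t)^{-r_i}$ with $0<p<1$ and $0\le r_1\le\dots\le r_N$. For $N\ge3$, Corollary 1 rules out unequal powers of $t$.

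These statements concern convergence to $\mathcal N$, the conclusion of Corollary 1 of Hu et al. (2016) at zero noise. We do not study how the limiting probability is divided among equilibria.

### 4.2 Interpretation of the thresholds

The following picture is informal and is not used in the proofs.

Adjacent explorations by two players can dislodge an equilibrium, and they occur at rate about $\epsilon_1\epsilon_2$. A double exploration by one player may be more frequent, but that player usually corrects it before anyone else reacts. In a potential game, the slowest player limits the repair rate to about $\epsilon_N$. The error is the ratio $\epsilon_1\epsilon_2/\epsilon_N$.

In the ladder game, player $N$ must make $L$ improving moves before player 1 switches to $a=0$. This has probability at most of order $\lambda^L$, so a long ladder amplifies a small mismatch.

### 4.3 Games of bounded depth

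Take power-law rates with $N\ge3$ and $p_1+p_2\le1$, and let $\ell\ge7$. By Theorem 2 and (1), all weakly acyclic games of depth at most $\ell$ are learned if
$$p_N-p_1<p_2/\ell .$$
One of them is not learned if $p_N-p_1\ge p_2/\lfloor(\ell-3)/2\rfloor$. The tolerable mismatch is thus of order $p_2/\ell$.

### 4.4 Measurement noise

Zero noise is allowed in the model of Hu et al. (2016), so our negative results apply to that model. The positive results also hold under noise bounded by $\mathcal E$ if each player's utilities at distinct profiles differ by more than $2\mathcal E$, because such noise changes no action. Larger noise is not treated here.

## 5 Proofs

Put $\bar\epsilon\triangleq\max_i\epsilon_i$ and $q\triangleq\max_{i\ne j}\epsilon_i\epsilon_j$. Both sequences are non-increasing. The symbols $c,C$ denote positive constants that may change between occurrences. They may depend on the game and the rates, but not on the iteration. All iterations considered are sufficiently large.

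### 5.1 Comparison with a reference chain

Call player $i$ *settled* at $t$ if $a^i(t-1)=a^i(t)$. Let $B\triangleq|\mathcal S|$.

**Lemma 1.** *(a) A settled player keeps its action until it explores. A player that does not explore in $(t-B,t]$ is settled at $t$.*

*(b) Suppose all players other than $i$ are settled at $t$ and nobody explores afterwards. Then play comes to rest at whichever of $s(t-1),s(t)$ player $i$ prefers.*

**Proof.** (a) The first statement holds because the two remembered actions coincide. Suppose $i$ does not explore in $(t-B,t]$ and is unsettled at $t$. Then it is unsettled at every $\tau$ in that interval, so $u_i(s(\tau-1))<u_i(s(\tau-2))$ for each such $\tau$. This gives $B+1$ distinct values of $u_i$, which is impossible.

(b) The profile $s(t+1)$ is the preferred one of $s(t-1),s(t)$. It is at least as good for $i$ as $s(t)$, so $s(t+2)=s(t+1)$. ∎

In particular,
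$$\Pr\{z(t)\text{ is not diagonal}\}\le C\bar\epsilon(t-B). \tag{2}$$

Let $x(t)$ be the profile at which play would come to rest from $z(t)$ if nobody explored again. If $i$ is settled at $t$, then $x^i(t)=a^i(t)$. If nobody explores at $t$, then $x(t)=x(t-1)$.

The *reference chain* $Y$ lives on $\mathcal S$ and uses the same explorations and draws as the algorithm. If exactly one player explores at $\tau$, and its draw is an improving move from $Y(\tau-1)$, then $Y$ makes that move. Otherwise $Y$ stays put. The improving moves of player $i$ at a given profile are equally likely, and each has probability between $c\epsilon_i(\tau)$ and $C\epsilon_i(\tau)$. Equilibria are absorbing for $Y$.

**Lemma 2.** *Let Assumption 1 hold. Condition on $z(r)=(s,s)$ and start $Y(r)=s$. Then for all $t\ge r$,*
$$\Pr\{s(t)\ne Y(t)\}\le C\big(\bar\epsilon(r)+q(r,t]\big).$$

**Proof.** Let $W_\tau\triangleq[\tau-B,\tau]\cap(r,\infty)$ and $\tau^-\triangleq\max\{r,\tau-B\}$. By Lemma 1, a player with no exploration in $W_\tau\setminus\{\tau\}$ is settled at $\tau-1$.

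Let $\sigma$ be the first $\tau>r$ at which some player $j$ explores and one of the following holds:

(i) another player explores in $W_\tau$;

(ii) $x^i(\tau-1)\ne Y^i(\tau-1)$ for some $i\ne j$.

Suppose $j$ explores at $\tau<\sigma$. The other players are then settled at $\tau-1$ and at $\tau$, with actions $x^{-j}(\tau-1)=Y^{-j}(\tau-1)$. Hence $x^{-j}(\tau)=Y^{-j}(\tau)$. By Lemma 1(b), we have $x(\tau)=Y(\tau)$ in each of two cases:

- $j$ draws its best response to $Y^{-j}(\tau-1)$;
- $x(\tau-1)=Y(\tau-1)$, and $j$ has no other exploration in $W_\tau$.

Define $d_i(\tau)\triangleq\Pr\{\sigma>\tau,\ x^i(\tau)\ne Y^i(\tau)\}$. If this event holds at $\tau-1$, it fails at $\tau$ whenever another player explores or $i$ draws its best response. That has conditional probability at least $c\bar\epsilon(\tau)$. If the event fails at $\tau-1$, it can hold at $\tau$ only if $i$ explores at $\tau$ and once more in $W_\tau$. That has probability at most $C\epsilon_i(\tau)\epsilon_i(\tau^-)$. With $m(\tau)\triangleq(C/c)\epsilon_i(\tau^-)$, we obtain
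$$d_i(\tau)\le(1-c\bar\epsilon(\tau))\,d_i(\tau-1)+c\bar\epsilon(\tau)\,m(\tau).$$

Put $g(\tau)\triangleq\max\{d_i(\tau)-m(\tau+1),0\}$, so that $g(r)=0$. Since $m$ is non-increasing,
$$g(\tau)\le(1-c\bar\epsilon(\tau))\,g(\tau-1)+m(\tau)-m(\tau+1).$$
Summing gives
$$g(t)+c\sum_{\tau=r+1}^t\bar\epsilon(\tau)g(\tau-1)\le m(r+1)\le C\bar\epsilon(r).$$
Thus $d_i(t)\le C\bar\epsilon(r)$. Using $d_i(\tau-1)\le m(\tau)+g(\tau-1)$, we also get, for $j\ne i$,
$$\sum_{\tau=r+1}^t\epsilon_j(\tau)d_i(\tau-1)\le C\sum_{\tau=r+1}^tq(\tau^-)+C\bar\epsilon(r).$$

Cases (i) and (ii) give
$$\Pr\{\sigma=\tau\}\le Cq(\tau^-)+C\sum_{i\ne j}\epsilon_j(\tau)d_i(\tau-1).$$
Since $\sum_{\tau=r+1}^tq(\tau^-)\le Bq(r)+q(r,t]$, it follows that $\Pr\{\sigma\le t\}\le C(\bar\epsilon(r)+q(r,t])$.

Finally, $s(t)\ne x(t)$ requires an exploration in $W_t$, which has probability at most $C\bar\epsilon(r)$. Adding this to $\Pr\{\sigma\le t\}+\sum_id_i(t)$ proves the lemma. ∎

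### 5.2 Upper and lower bounds on the error

Suppose that, from every starting profile at $r$, the reference chain is in $\mathcal N$ at $t$ with probability at least $\theta$. Since $\mathcal N$ is absorbing for $Y$, Lemma 2 and (2) give
$$R(t)\le(1-\theta)R(r)+C\big(\bar\epsilon(r-B)+q(r,t]\big). \tag{3}$$
To prove that a game is learned, it therefore suffices to find a fixed $\theta>0$ and such times $r=r(t)\to\infty$ with $q(r,t]\to0$. Indeed, (3) then gives $\limsup R\le(1-\theta)\limsup R$.

For the lower bounds, fix two players $i,j$ and put $q_{ij}\triangleq\epsilon_i\epsilon_j$. Let $G_\tau$ be the event that one of them explores at $\tau+1$ and the other at $\tau+2$. Call $s'$ an *exit* of $s$ if, for some order and some draws of these two explorations, and with no other exploration in $(\tau,\tau+4]$, the state $z(\tau)=(s,s)$ leads to $z(\tau+4)=(s',s')$.

**Lemma 3.** *Let Assumption 1 hold. Let $b$ be a positive sequence tending to zero, with $q\le q_{ij}+b$ eventually. Suppose that for every $s\in\mathcal N$ and all large $r\le t$, some exit $s'$ of $s$ satisfies*
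$$\Pr\{Y(t)\in\mathcal N\mid Y(r)=s'\}\le\tfrac12+Cb(r,t]. \tag{4}$$
*If the game is learned, then $q_{ij}\prec b$. Moreover, there is then $\delta>0$ such that, for all large $r$ and all $t\ge r+4$ with $b(r,t]\le\delta$,*
$$R(t)\ge c\,q_{ij}(r+1,t-2]. \tag{5}$$

**Proof.** First assume also that $q_{ij}(r,t]\le\delta$. For $r\le\tau\le t-4$, let $A_\tau$ be the event that all of the following occur:

1. $z(\tau)=(s,s)$ for some $s\in\mathcal N$.
2. The explorations in $(\tau,\tau+4]$ are those defining an exit of $s$ that satisfies (4) on $(\tau+4,t]$.
3. $s(t)\notin\mathcal N$, and no $G_{\tau'}$ occurs with $\tau+4\le\tau'\le t-4$.

Item 2 implies $G_\tau$ and excludes $G_{\tau+1},G_{\tau+2},G_{\tau+3}$. So on $A_\tau$, the index $\tau$ is the last one up to $t-4$ for which $G_\tau$ occurs. The events $A_\tau$ are therefore disjoint.

Item 1 has probability at least $1/2$, by (2) and $R\to0$. Item 2 has conditional probability at least $cq_{ij}(\tau+2)$. By (4), Lemma 2 and a union bound, item 3 has conditional probability at least $\frac12-C\delta-C\bar\epsilon(r)$. This is at least $1/4$ for small $\delta$ and large $r$. Summing over $\tau$ proves (5), and hence
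$$q_{ij}(r,t]\le CR(t)+3q_{ij}(r). \tag{6}$$
Inequality (6) is trivial when $t<r+4$.

The extra assumption holds automatically for large $r$. Otherwise we could shorten the interval until $\delta/2\le q_{ij}(r,t]\le\delta$, contradicting (6) and $R\to0$. Thus (6) holds whenever $b(r,t]\le\delta$, which gives the limit condition in Definition 1.

If $b$ were summable, we could fix a large $r$ and let $t\to\infty$ in (5), obtaining $\liminf R>0$. Hence $\sum b=\infty$. ∎

### 5.3 Proof of Theorem 1

**Claim 1. If $q\prec\epsilon_k$ for every $k$, then every game with the FBRP is learned.**

**Proof.** Let $A\triangleq\max_i|\mathcal A_i|$. A best-response path cannot revisit a profile, so it has fewer than $B$ moves. Given the past and given that $Y$ moves, the move is a best response with probability at least $1/A$. So with probability at least $A^{-B}$, the first $B$ moves of $Y$, or all its moves if there are fewer, are best responses. On that event $Y$ makes fewer than $B$ moves in total.

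Fix $K>0$ and put $r_0=t$. Let $r_{n+1}$ be the largest integer such that $\epsilon_k(r_{n+1},r_n]\ge K$ for every $k$, and put $r=r_B$. No $\epsilon_k$ is summable, so these times exist for large $t$, and $r\to\infty$.

If $Y$ starts one of these $B$ intervals outside $\mathcal N$, it makes no move in that interval with probability at most $e^{-cK}$. Therefore, from any starting profile,
$$\Pr\{Y(t)\in\mathcal N\}\ge A^{-B}-Be^{-cK}\triangleq\theta ,$$
and $\theta>0$ for large $K$.

By maximality, each interval has $\epsilon_k$-mass at most $K+1$ for some $k$. Hence $q(r,t]\to0$, and (3) proves the claim. ∎

**(P3) implies (P1).** Under (P3), no $\epsilon_k$ is summable. If $k\in\{i,j\}$, then $\epsilon_i\epsilon_j=o(\epsilon_k)$. So $\epsilon_i\epsilon_j\prec\epsilon_k$ for all $i\ne j$ and all $k$. Thus $q\prec\epsilon_k$, and Claim 1 applies.

**(P1) implies (P2).** Common-interest games have the FBRP.

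**(P2) implies (P3).** We apply Lemma 3 to the three active players of $\Gamma_{ijk}$, with $b=\epsilon_k$. For these players, $q\le q_{ij}+b$ eventually.

Start at $000$. Let $i$ draw $1$, and let $j$ draw $1$ at the next iteration. Player $i$ reverts, so the profiles played are $100$ and then $010$. They have equal utility, so play rests at $010$. Reversing the order gives $100$. Thus $010$ and $100$ are exits of $000$. Likewise, $101$ and $011$ are exits of $111$.

Start $Y$ at one of the two exits of an equilibrium. Consider the first iteration in $(r,t]$, if any, at which $i$ or $j$ explores alone and draws the opposite of its starting action. Let $\pi_i$ and $\pi_j$ be the probabilities that this player is $i$ and $j$, respectively. They are the same for both exits, and $\pi_i+\pi_j\le1$.

Suppose $k$ does not explore in $(r,t]$. From $010$, a first move by $i$ leads to $110$, where only $k$ can improve. So $Y$ can reach $\mathcal N$ from $010$ only if $j$ moves first. Similarly, it can reach $\mathcal N$ from $100$ only if $i$ moves first.

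One of these two exits therefore reaches $\mathcal N$ by time $t$ with probability at most $\frac12+C\epsilon_k(r,t]$. The same argument applies to the exits of $111$. This verifies (4), and Lemma 3 gives (P3).

**Two players.** After one best-response move, only the other player can improve, and its best response is unique. The rest of the path is thus determined, and in a weakly acyclic game it must end in $\mathcal N$. So the game has the FBRP. If neither rate is summable, then $q=\epsilon_1\epsilon_2\prec\epsilon_k$ for $k=1,2$, and Claim 1 applies.

Conversely, suppose $\epsilon_k$ is summable. Take a $2\times2$ game in which both players have strictly dominant actions. With positive probability, player $k$ is settled on its dominated action at some late iteration and never explores again. This game is not learned. ∎

### 5.4 Proof of Theorem 2

Here $q=\epsilon_1\epsilon_2$. The *drift* of a function $f$ at $s$ and iteration $\tau$ is $\mathbb E[f(Y(\tau))-f(s)\mid Y(\tau-1)=s]$.

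**Proof of (P1).** Put $b=\epsilon_1\lambda^\ell$. Let $d(s)\le\ell$ be the length of a shortest best-response path from $s$ to $\mathcal N$. Define $f_\tau(s)\triangleq(c_1\lambda(\tau))^{d(s)}$, where $c_1\le1$ is a small constant.

The drift of $f_\tau$ is zero on $\mathcal N$. At a profile with $d=d(s)\ge1$, it is at least
$$c\epsilon_N(c_1\lambda)^{d-1}-C\epsilon_1(c_1\lambda)^d=(c-Cc_1)\,\epsilon_N(c_1\lambda)^{d-1}\ge c'b$$
for some $c'>0$. Moreover, $0\le f_\tau\le1$ and $f_{\tau-1}-f_\tau\le\ell(\lambda(\tau-1)-\lambda(\tau))$.

Summing over $(r,t]$, and using that $\mathcal N$ is absorbing, gives
$$c'\,b(r,t]\,\Pr\{Y(t)\notin\mathcal N\}\le1+\ell .$$
Let $r$ be the largest integer with $b(r,t]\ge2(1+\ell)/c'$. Then (3) holds with $\theta=1/2$. Since $q\prec b$, we have $r\to\infty$ and $q(r,t]\to0$. ∎

For the ladder game, define the *level* $n(s)\triangleq\max\{v-1,w\}$ and the sets
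$$T\triangleq\{v=w=L\},\qquad U_n\triangleq\{a=1,\ (v,w)\notin\{(0,0),(L,L)\},\ n(s)\ge n\}.$$
At every profile of $U_0$, player 1 improves by switching to $a=0$.

**Claim 2. Improving moves in $\Gamma_L$ have the following properties.**

(a) Player 2 raises $v$ only if $a=1$, and then to at most $w+1$. Player $N$ raises $w$ only if $a=1$, and then to at most $v$. So only player $N$ raises the level, and by at most one.

(b) For $n\ge1$, a move entering $U_n$ is a move of player $N$ from $U_{n-1}$.

(c) A move entering $\{v=L\}$ or $\{w=L\}$ starts in $U_{L-1}$.

**Proof.** (a) Any other increase from $v$ to $v'$ yields utility $-v'<-v$, while the current utility is at least $-v$. The same argument applies to $w$.

(b) Player 1 improves by switching to $a=1$ only when $(v,w)$ is $(0,0)$ or $(L,L)$. So a move entering $U_n$ starts with $a=1$. There is no improving move from $s_*$. The only one from $(1,0,0)$ leads to $(1,1,0)$, which has level zero. Hence the move starts in $U_0$, and (a) applies.

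(c) By (a), the move starts with $a=1$ and with either $v<L$, $w\ge L-1$, or $v=L$, $w<L$. Such profiles lie in $U_{L-1}$, since $L\ge2$. ∎

**Proof of (P2).** We apply Lemma 3 with $(i,j)=(1,2)$ and $b=\epsilon_1\lambda^L$. From $s_*$, let player 1 draw $0$, and then let player 2 draw $0$. The next four profiles are
$$(0,L,L),\quad(1,0,L),\quad(0,0,L),\quad(0,0,L). \tag{7}$$
So $(0,0,L)$ is an exit. Start $Y$ there, and let $C_1$ be a large constant.

If $\lambda>1/C_1$ at all times, then $\epsilon_1\le Cb$. The probability that $Y$ moves at all is then at most $Cb(r,t]$, which gives (4).

Otherwise $\eta(\tau)\triangleq C_1\lambda(\tau)\le1$ eventually. Let $f_\tau(s)\triangleq\eta(\tau)^{L-n(s)}$ on $U_1\cup T$, and $f_\tau(s)\triangleq0$ elsewhere. Claim 2 bounds the drift of $f_\tau$ as follows.

- At profiles of level $L$ in $U_1\cup T$, the function is maximal, so the drift is non-positive.
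- At profiles of level $n<L$ in $U_1$, the move of player 1 sends $f_\tau$ to zero, and only player $N$ can increase it. The drift is at most $C\epsilon_N\eta^{L-n-1}-c\epsilon_1\eta^{L-n}$, which is non-positive for large $C_1$.
- Elsewhere, $f_\tau$ increases only through a move of player $N$ to level one. The drift is at most $C\epsilon_N\eta^{L-1}\le Cb$.

Since $f_\tau$ is non-increasing in $\tau$ and vanishes at the starting profile,
$$\Pr\{Y(t)=s_*\}\le\mathbb Ef_t(Y(t))\le Cb(r,t].$$
Thus (4) holds, and Lemma 3 gives $q\prec b$. ∎

### 5.5 Proof of Corollary 1

(P1) follows from Theorem 1 and (1).

For (P3), apply Theorem 2. If $p_1<p_N$, then $\epsilon_1\lambda^L$ is summable for large $L$, so the criterion fails. If all exponents equal $p$, the criterion reads $t^{-2p}\prec t^{-p}$, which means $p\le1$.

For (P2), put $\alpha\triangleq p_1+p_2-p_N\in(0,p_1]$. In the proof of Claim 1 we have $t-r=O(t^{p_N})=o(t)$. So (3) becomes $R(t)\le(1-\theta)R(r)+Ct^{-\alpha}$, with $r/t\to1$. For large $t$,
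$$t^\alpha R(t)\le(1-\theta/2)\,r^\alpha R(r)+C .$$
By induction, $t^\alpha R(t)$ is bounded.

In particular, $\Gamma_{12N}$ is learned, so (5) applies to it with $b=\epsilon_N$. Taking $r=t-\lfloor\delta t^{p_N}/2\rfloor$ gives $R(t)\ge ct^{-\alpha}$. ∎

### 5.6 Proof of Theorem 3

Multiple explorations can bypass the ladder, so the reference chain is no longer sufficient. We work with the exact transitions between diagonal states. The rates are power laws throughout this section and are evaluated at $t$ unless stated otherwise.

Let $K_t(s,s')$ be the probability, given $z(t)=(s,s)$, that the first diagonal state after $t$ is $(s',s')$.

**Lemma 4.** *Let $s'\ne s$.*

*(a) If $s\to s'$ is an improving move of player $i$, then $c\epsilon_i\le K_t(s,s')\le C\epsilon_i$.*

*(b) If it is any other transition that changes the action of $i$, then $K_t(s,s')\le C\epsilon_1\epsilon_i$.*

*(c) If it changes the actions of two players $i\ne j$, then $K_t(s,s')\le C\epsilon_i\epsilon_j$.*

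**Proof.** By Lemma 1, for any $\tau\ge t$ and any state at $\tau$,
$$\Pr\{\text{none of }z(\tau+1),\dots,z(\tau+B)\text{ is diagonal}\}\le C\epsilon_1(t)\le\tfrac12 . \tag{8}$$
Call the iterations after $t$, up to and including the first diagonal state, the *excursion*. By (8), its remaining length always has conditional expectation at most $2B$. So player $i$ explores in the remainder with conditional probability at most $C\epsilon_i$. Two distinct players $i,j$ explore at the same iteration of the excursion with probability at most $C\epsilon_i\epsilon_j$.

By the strong Markov property, the excursion therefore contains two distinct explorations, one by $i$ and one by $j$, with probability at most $C\epsilon_i\epsilon_j$. Here $i=j$ is allowed.

A player whose action changes must explore. By Lemma 1(b), an excursion with only one exploration ends at $s$ or makes an improving move. These facts give all the upper bounds. For the lower bound, let $i$ alone explore at $t+1$ with the required draw, and let nobody explore at $t+2$. ∎

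Put $\nu_t(s)\triangleq\Pr\{z(t)=(s,s)\}$. For a function $h$ on $\mathcal S$, define
$$\nu_t(h)\triangleq\sum_s\nu_t(s)h(s),\qquad\mathcal L_th(s)\triangleq\sum_{s'}K_t(s,s')\big(h(s')-h(s)\big).$$
For a set $E$, write $\nu_t(E)=\nu_t(\mathbf 1_E)$.

**Lemma 5.** *Suppose $0\le h_t\le C$ and $|h_{t+1}-h_t|\le Ch_t/t$. Suppose also that, for some $0<\beta<1$ and $\gamma>0$,*
$$\nu_t(\mathcal L_th_t)\le t^{-\beta}\big(-c\,\nu_t(h_t)+Ct^{-\gamma}\big).$$
*Then $\nu_t(h_t)=O(t^{-\gamma})$.*

**Proof.** Let $X(t)$ be the profile of the first diagonal state among $z(t),z(t+1),\dots$. Put $H(t)\triangleq\mathbb Eh_t(X(t))$, so that $H(t)\ge\nu_t(h_t)$.

We have $X(t+1)=X(t)$ unless $z(t)$ is diagonal. Hence $\mathbb Eh_t(X(t+1))=H(t)+\nu_t(\mathcal L_th_t)$, and
$$H(t+1)\le(1+C/t)H(t)-ct^{-\beta}\nu_t(h_t)+Ct^{-\beta-\gamma}. \tag{9}$$

Choose an integer $n\ge\gamma/p_1$ and put $D=nB+1$. By (8), the probability that none of $z(t),\dots,z(t+D-1)$ is diagonal is $O(t^{-\gamma})$. Thus
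$$H(t)\le2\sum_{\tau=t}^{t+D-1}\nu_\tau(h_\tau)+Ct^{-\gamma}.$$

Iterate (9) $D$ times and insert this bound. Since $1/t=o(t^{-\beta})$,
$$H(t+D)\le(1-ct^{-\beta})H(t)+Ct^{-\beta-\gamma}.$$
For the same reason, $J(t)\triangleq t^\gamma H(t)$ satisfies $J(t+D)\le(1-ct^{-\beta})J(t)+Ct^{-\beta}$, with new constants. So $J$ is bounded. ∎

We now fix $\Gamma_L$ as in Theorem 3 and drop the subscript $t$.

**Claim 3. $\nu(U_{L-1})=O(\epsilon_1)$.**

**Proof.** We show by induction that $\nu(U_n)=O(\lambda^n+\epsilon_1)$. The case $n=0$ is trivial. For $n\ge1$, Claim 2(b) and Lemma 4 give
$$\mathcal L\mathbf 1_{U_n}\le-c\epsilon_1\mathbf 1_{U_n}+C\epsilon_N\mathbf 1_{U_{n-1}}+C\epsilon_1^2 .$$
By the induction hypothesis,
$$\nu(\mathcal L\mathbf 1_{U_n})\le\epsilon_1\big(-c\nu(U_n)+C(\lambda^n+\epsilon_1)\big).$$
Lemma 5 with $\beta=p_1$ completes the step. Finally, the condition on $L$ says exactly that $\lambda^{L-1}\le\epsilon_1$. ∎

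For $a\in\{0,1\}$, define
$$P_a\triangleq\{(a,v,L):v<L\},\qquad Q_a\triangleq\{(a,L,w):w<L\}.$$
Note that $P_1\cup Q_1\subseteq U_{L-1}$. For a large constant $C_2$, let
$$g\triangleq\mathbf 1_T+\phi\mathbf 1_{P_1}+\psi\mathbf 1_{Q_1},\qquad\phi\triangleq\min\{1,C_2\epsilon_2/\epsilon_1\},\qquad\psi\triangleq C_2\lambda .$$
Eventually $0\le g\le1$. Recall that $q=\epsilon_1\epsilon_2$, so $\epsilon_2\epsilon_N=q\lambda$.

**Claim 4. $\nu(\mathcal Lg)\le q\big(-c\nu(T)+C\nu(P_0\cup Q_0)+C\lambda\big)$.**

**Proof.** We bound $\mathcal Lg$ on each part of $\mathcal S$, using Lemma 4 and Claim 2.

*On $T$.* The function $g$ is maximal here. A transition to $P_0$ has probability at least $cq$: use (7) from $s_*$, and an improving move of player 2 from $(0,L,L)$. So $\mathcal Lg\le-cq$.

*On $P_1$.* Reaching $T$ changes $v$, and reaching $Q_1$ changes both $v$ and $w$. Player 1 has an improving move to $P_0$. For large $C_2$,
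$$\mathcal Lg\le C\epsilon_2(1-\phi)-c\epsilon_1\phi+C\epsilon_2\epsilon_N\le Cq\lambda .$$

*On $Q_1$.* In the same way,
$$\mathcal Lg\le C\epsilon_N-c\epsilon_1\psi+C\epsilon_2\epsilon_N\le Cq\lambda .$$
The constant $C_2$ is fixed from here on.

*On $P_0$.* No improving move reaches $T\cup P_1\cup Q_1$. Hence
$$\mathcal Lg\le C(\epsilon_1\epsilon_2+\epsilon_1^2\phi+\epsilon_2\epsilon_N)\le Cq .$$

*On $Q_0$.* Likewise, $\mathcal Lg\le C(\epsilon_1\epsilon_N+\epsilon_1^2\psi+\epsilon_2\epsilon_N)\le Cq$.

*On $\{v<L,\ w<L\}$.* Reaching $T$ changes both $v$ and $w$. No improving move reaches $P_1$, and an improving move reaches $Q_1$ only from $U_{L-1}$. Hence
$$\mathcal Lg\le C\epsilon_2\epsilon_N+C\phi\epsilon_1\epsilon_N+C\psi\big(\epsilon_1\epsilon_2+\epsilon_2\mathbf 1_{U_{L-1}}\big)\le Cq\lambda+C\lambda\epsilon_2\mathbf 1_{U_{L-1}} .$$

Averaging these bounds against $\nu$ and using Claim 3 proves the claim. ∎

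It remains to cancel the positive term on $P_0\cup Q_0$. Let $F\triangleq\{w=L\}$ and $F'\triangleq\{v=L\}$. Player $N$ has an improving move out of $F$ from every profile of $P_0$. Player 2 has one out of $F'$ from every profile of $Q_0$. By Claim 2(c), Lemma 4 and Claim 3,
$$\nu(\mathcal L\mathbf 1_F)\le\epsilon_N\big(-c\nu(P_0)+C\epsilon_1\big),\qquad\nu(\mathcal L\mathbf 1_{F'})\le\epsilon_2\big(-c\nu(Q_0)+C\epsilon_1\big). \tag{10}$$

Put $\rho\triangleq q/\epsilon_N$. For a large constant $C_3\ge1$, define
$$h\triangleq\frac{g+C_3(\rho\mathbf 1_F+\epsilon_1\mathbf 1_{F'})}{1+\rho}.$$
Then $0\le h\le C\mathbf 1_{F\cup F'}$ and $h(s_*)\ge1$. The non-zero values of $h$ are formed from positive multiples of powers of $t$ by sums, minima and a quotient. So $|h_{t+1}-h_t|\le Ch_t/t$.

Claim 4 and (10) give
$$\nu(\mathcal Lh)\le\frac q{1+\rho}\big(-c\nu(T\cup P_0\cup Q_0)+C(\lambda+\epsilon_1)\big).$$
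The rest of $F\cup F'$ is $P_1\cup Q_1$, which has $\nu$-mass $O(\epsilon_1)$ by Claim 3. Moreover, $q/(1+\rho)$ is within a factor of two of $\min\{q,\epsilon_N\}=t^{-\beta}$, where $\beta=\max\{p_1+p_2,p_N\}<1$. Therefore
$$\nu(\mathcal Lh)\le t^{-\beta}\big(-c\nu(h)+C(\lambda+\epsilon_1)\big).$$

Lemma 5 yields $\nu(s_*)\le\nu(h)=O(\lambda+\epsilon_1)$. By (2), non-diagonal states add only $O(\epsilon_1)$ to $\Pr\{s(t)=s_*\}$. This proves Theorem 3. ∎

## 6 Case studies

Both cases are consequences of the theorems and involve no simulation.

### 6.1 Case 1: Demand allocation with uncoordinated rates

In the market evaluated by Hu et al. (2016), customer $i$ chooses a time slot $a^i$ and receives $-c_i(a^i)-n_{a^i}$. Here $c_i$ is its cost function and $n_a$ is the number of customers in slot $a$. This game has the potential
$$-\sum_ic_i(a^i)-\sum_a\frac{n_a(n_a+1)}2 .$$
It has no ties if $c_i(a)-c_i(a')$ is never an integer for $a\ne a'$.

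Let each of $N\ge3$ customers pick its own exponent in $[0.6,0.9]$. The rates need not be comparable, and their product is summable, so the earlier guarantee does not apply. Corollary 1 gives $R(t)=O(t^{-0.3})$, with a constant depending on the game and the rates.

### 6.2 Case 2: A slightly slower player

Consider the three-player game $\Gamma_{31}$, of size $2\times32\times32$. If all players explore at rate $t^{-0.3}$, the probability of its unique pure Nash equilibrium tends to one, by Corollary 1. If the third player uses $t^{-0.31}$ instead, that probability tends to zero, by Theorem 3.

In both cases the product of the rates is not summable, and in both cases every three-player potential game without ties is learned.

A larger mismatch needs only a small game. With exponents $(\frac14,\frac14,\frac12)$, the equilibrium of the $2\times3\times3$ game $\Gamma_2$ has probability $O(t^{-1/4})$.

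## 7 Conclusion

We determined how heterogeneous the exploration in the RL algorithm can be in noiseless games without ties. For power-law rates with exponents in $(0,1]$, two-player weakly acyclic games need no coordination of the exponents. With three or more players, learning all potential games requires exactly a strict triangle inequality, and learning all weakly acyclic games requires exactly equal exponents. Games with ties, and noise large enough to reverse utility comparisons, are not covered by these results.

## References

Alós-Ferrer, C., Netzer, N., 2015. Robust stochastic stability. Economic Theory 58, 31–57.

Apt, K.R., Simon, S., 2015. A classification of weakly acyclic games. Theory and Decision 78, 501–524.

Bergin, J., Lipman, B.L., 1996. Evolution with state-dependent mutations. Econometrica 64, 943–956.

Chasparis, G.C., 2017. Stochastic stability of perturbed learning automata in positive-utility games. arXiv:1709.05859.

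Fudenberg, D., Imhof, L.A., 2006. Imitation processes with small mutations. Journal of Economic Theory 131, 251–262.

Goto, T., Hatanaka, T., Fujita, M., 2011. Payoff-based inhomogeneous partially irrational play for potential game theoretic cooperative control of multi-agent systems. arXiv:1107.4838.

Hu, Z., Zhu, M., Chen, P., Liu, P., 2016. On convergence rates of game theoretic reinforcement learning algorithms. arXiv:1612.04724.

Jaleel, H., Abbas, W., Shamma, J.S., 2019. Robustness of stochastic learning dynamics to player heterogeneity in games. IEEE Conference on Decision and Control.

Leslie, D.S., Collins, E.J., 2003. Convergent multiple-timescales reinforcement learning algorithms in normal form games. Annals of Applied Probability 13, 1231–1251.

Marden, J.R., Young, H.P., Arslan, G., Shamma, J.S., 2009. Payoff-based dynamics for multiplayer weakly acyclic games. SIAM Journal on Control and Optimization 48, 373–396.

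Milchtaich, I., 1996. Congestion games with player-specific payoff functions. Games and Economic Behavior 13, 111–124.

Monderer, D., Shapley, L.S., 1996. Potential games. Games and Economic Behavior 14, 124–143.

Robles, J., 1998. Evolution with changing mutation rates. Journal of Economic Theory 79, 207–223.

Sayin, M.O., Cetiner, K.A., 2022. On the heterogeneity of independent learning dynamics in zero-sum stochastic games. Learning for Dynamics and Control Conference.

Shah, V., Marden, J.R., 2026. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548.

Young, H.P., 1993. The evolution of conventions. Econometrica 61, 57–84.

Zhu, M., Martínez, S., 2013. Distributed coverage games for energy-aware mobile sensor networks. SIAM Journal on Control and Optimization 51, 1–27.
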